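# On the Optimal Speed of Statistical Search When Near-Minimal Points Are Rare

Claude

*Autonomous unpublished manuscript*

**Abstract**—A measurable functional $Q$ is to be minimized from noisy measurements. The noise has bounded variance, and its law depends on the point only through $Q$, in a suitably continuous way. The fraction of points within $\varepsilon$ of the minimum varies regularly with an exponent larger than two. No continuity of $Q$ is assumed. One procedure, which knows neither $Q$ nor the noise, is shown to do asymptotically at least as well with $n$ measurements as pure random search does with $n/\kappa$ exact evaluations. The factor $\kappa$ is explicit, and no procedure achieves a smaller one for all functionals with the same distribution of values. The best factor $\kappa_0$ of procedures that ignore the location of their trial points is also determined. For normal noise, and for binary measurements with a positive minimum, $\kappa_0>\kappa$ always holds. For normal noise the ratio can be arbitrarily large. In these two environments, location can therefore be exploited on every measurable functional whose values satisfy the condition above.

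## Introduction

Devroye [1] proved that random search converges to the essential infimum of an arbitrary functional observed in noise, under almost any organization of the search. His analysis takes place in the $Q$-domain, where only the distribution of the values matters. It is designed to admit *anomalous* functionals, whose value at one point says nothing about their value elsewhere. The number of measurements per trial point grows without bound in his scheme. He asked about sequential decision rules, and about the best choice of the search parameters for a given distribution of values.

Rates of convergence came later; see [2] for background. Suppose that a fraction of about $\varepsilon^\beta$ of the domain is within $\varepsilon$ of the minimum. Without noise, pure random search has an error of order $n^{-1/\beta}$ and a Weibull limit law [3]. Chia and Glynn [4] treated noise with equal sample sizes at all points. Zhou and Spall [5] recovered the noise-free limit law for $\beta>2$, in terms of an iteration count $k$ that costs about $k^2/2$ measurements.

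The $Q$-domain problem is also known as the bandit with infinitely many arms. For $\beta>2$, Carpentier and Valko [6] obtained the rate $n^{-1/\beta}$ up to logarithmic factors. Related bounds appear in [7] and [8]. The rate results [3]–[6] concern *blind* procedures, which draw trial points independently and never look at where they lie.

Two questions are answered here for $\beta>2$, under the noise conditions (H2) and (H3) below. By exactly how much does noise slow down the best search? Is anything lost by working in the $Q$-domain, if $Q$ is only known to be measurable?

Theorems 1 and 2 show that noise costs a constant factor, and identify it. The lower bound covers every organization of the search. Theorems 3 and 4 show that, under normal noise, one procedure is asymptotically faster than all blind procedures on each measurable functional in this class. This holds even if the blind procedures know the distribution of the values. No such procedure exists in a deterministic environment. Measurability is known to obstruct the "no free lunch" identity of [9] on a continuum [10], [11]. Those results concern the laws of random functionals, whereas the gain found here holds for each fixed functional.

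The gain arises as follows. Measurability does not help to predict where the best points are. It does allow the value at a *typical* point to be predicted. Nearly all measurements are spent on rejecting typical points, and a point can be rejected faster by a test tuned to its predicted value.

Several ingredients are known. The best test between two given laws, and its cost, go back to Lorden [12]; see [13] for its use in search. Our guard is a test of power one [14], and the final elimination is a variant of those in [15] and [16]. The penalty for not knowing the size of a gap is the phenomenon behind Farrell's bound [17] and gap entropy [18], [19]. Theorem 4b uses an argument of that kind.

## Problem Formulation

Let $W\subseteq R^m$ be a Borel set with a given nonatomic probability measure $\mu$, the basic search law. Let $Q$ be a Borel function with finite essential infimum $q_{\min}$, and take $Q\ge q_{\min}$ everywhere. Put

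$$\Delta(w)=Q(w)-q_{\min},\qquad F(\varepsilon)=\mu\{\Delta\le\varepsilon\}.$$

A measurement at $w$ is drawn from the law $A_{\Delta(w)}$, independently of the past. Here $A_\delta$ has mean $q_{\min}+\delta$. The index $\delta$ runs through a closed interval $I\subseteq[0,\infty)$ that contains $0$ and the values of $\Delta$. The following conditions are used.

**(H1)** For some $\beta>2$ and all $t>0$, $F(t\varepsilon)/F(\varepsilon)\to t^\beta$ as $\varepsilon\downarrow0$.

**(H2)** The variances of the $A_\delta$ are bounded by some $\sigma^2<\infty$.

**(H3)** The map $\delta\mapsto A_\delta$ is continuous in total variation. Moreover, $A_\delta$ and $A_0$ can be coupled so that $E|\zeta-\zeta'|\le L\delta$, for some constant $L$.

A *procedure* chooses each point of measurement from the past data, with randomization allowed. After $n$ measurements it names a basepoint $w_n$. A procedure is *blind* if it draws its points independently from $\mu$ and thereafter treats them as labels. It may return to old points as often as it likes.

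*Remark 1:* Conditions (H2) and (H3) hold for measurements in $\{0,1\}$, the P-model of [1]. They also hold for additive noise with mean zero, finite variance, and any density.

*Remark 2:* A unique nondegenerate quadratic minimum in the interior of a cube, with $Q$ continuous and $\mu$ uniform, gives $\beta=m/2$. Thus (H1) holds for $m\ge5$. Since it involves only $F$, it survives every measure-preserving scrambling of $W$.

## Notations and Definitions

The basepoint is judged by its normalized rank

$$\rho_n=nF(\Delta(w_n)).$$

For pure random search without noise, $P\{\rho_n>x\}\to e^{-x}$. A limit $e^{-x/\kappa}$ therefore means that $n$ measurements are worth $n/\kappa$ exact evaluations at random points.

Write $P_\delta$ and $E_\delta$ for independent sampling from $A_\delta$. A *test* is a randomized stopping time $\tau\ge1$ for the measurements at one point. The point is dropped at time $\tau$. The *survival probability* of the test is $s(\tau)=P_0\{\tau=\infty\}$.

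Let $o_k(\delta)$ be one minus the total variation distance between the $k$-fold products of $A_\delta$ and $A_0$. Define

$$C(\delta)=\exp\sum_{k=1}^\infty\frac{o_k(\delta)}{k},\qquad \kappa=\int C(\delta)\,dF(\delta).\tag{1}$$

The reciprocal of $C$ is Lorden's number [12]. For normal noise of variance $\sigma^2$, we have $o_k(\delta)=2\Phi(-\delta\sqrt k/2\sigma)$. The next lemma is essentially known, and a proof is included for completeness.

*Lemma 1:* For $\delta>0$, $C(\delta)=\min_\tau E_\delta\tau/s(\tau)<\infty$. Under (H3), $C$ is continuous at every $\delta>0$.

If one test has to serve for all $\delta$, the corresponding quantity is

$$\kappa_0=\inf_\tau\frac{1}{s(\tau)}\int E_\delta\tau\,dF(\delta).\tag{2}$$

Thus $1\le\kappa\le\kappa_0$. It is shown in the Appendix that $\kappa_0<\infty$ under (H1) and (H2).

## The Search Procedure

Put $t_r=r2^{-r/2}$, which decreases for $r\ge3$. The *guard* with reference value $q$ runs through rounds $r=r_0,\dots,R$, where $r_0\ge3$. In round $r$ it takes $2^r$ new measurements. It drops the point if their average exceeds $q+V_rt_r$, where the $V_r$ are independent and uniform on $[2,3]$.

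A *screen* consists of the following items.

* A finite partition of $W$ into cells from the algebra generated by the dyadic cubes.
* A positive rational weight $\lambda_j$ for each cell.
* Integers $K\ge1$ and $r_0\ge3$.
* Functions $\varphi_{j,i}:R^i\to[0,1]$, $1\le i\le K$, for each cell. These are compactly supported, piecewise multilinear interpolants of rational values on a dyadic grid.

Let $h$ be the probability density with respect to $\mu$ that is proportional to the weights, and let $h_j$ be its value on cell $j$. The screen draws points from $h\,d\mu$. A point in cell $j$ is kept after its $i$th measurement with probability $\varphi_{j,i}(\zeta_1,\dots,\zeta_i)$. If it is kept $K$ times, it goes to the guard. It *passes* if the guard keeps it too.

The *cost* $c$ of the screen is the mean number of measurements per point drawn. Its *yield* is

$$y=\min_j\ h_j\,P_0\{\text{the rule of cell } j\text{ passes the point}\}.$$

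Taking the minimum over cells makes the location of the best points irrelevant. Note that $y\le1\le c$.

There are countably many screens, and we fix an enumeration. The *size* of a screen is the largest of its index, its number of cells, $K$, $2r_0$, $\max h$, and the Lipschitz constants of its functions.

A *cycle* with budget $n$ uses $R=\lceil\sqrt{\log n}\,\rceil$ and has four steps.

1) Draw $\lceil n^{1/4}\rceil$ points from $\mu$ and measure each $\lceil\sqrt n\,\rceil$ times. Let $w^\circ$ have the least average. That average is the reference value $q$ for all guards in the cycle.

2) Examine each screen of size at most $R$. Estimate its cost by the average $\hat c$ over $\lceil\sqrt n\,\rceil$ points drawn from $h\,d\mu$. Obtain an estimate $\hat y$ of its yield by running the rule of each cell $\lceil\sqrt n\,\rceil$ times at $w^\circ$. Select the screen with the largest $\hat y/\hat c$.

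3) Apply this screen to $N=\lfloor(1-4/R)n/\hat c\rfloor$ new points.

4) Put $M_r=\lceil n/(2^rr^2)\rceil$, and admit at most $M_R$ of the points that passed. For $r=R,R+1,\dots$, as long as $M_r\ge2$, measure each remaining point $2^r$ more times. Retain the $M_{r+1}$ points with the least new averages, or all of them if there are fewer. The last remaining point is the result.

If the budget runs out or a step cannot be carried out, the result is a new point from $\mu$.

The complete search needs no budget. Its $j$th epoch ends after $n_j=\lceil e^{j/\log j}\rceil$ measurements. A fraction $1/j$ of the epoch is reserved for measuring the result of one cycle, and the rest is the budget of that cycle. When epoch $j$ ends, the results of the last $\lceil\log^2j\rceil$ epochs are compared. The one with the least average over its reserved measurements becomes the basepoint. The first few epochs may be defined arbitrarily.

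## Theorems on the Speed of Statistical Search

*Theorem 1:* Let (H1)–(H3) hold. Then the procedure above satisfies

$$\limsup_{n\to\infty}P\{\rho_n>x\}\le e^{-x/\kappa},\qquad x>0.$$

*Remark 1.1:* The procedure uses only $\mu$. It does not know $q_{\min}$, $F$, $\beta$, $\sigma$, or the family $(A_\delta)$. The theorem holds for each fixed $Q$, and no uniformity in $Q$ is asserted.

*Remark 1.2:* Let $Q$ be any measure-preserving scrambling of $|w|^2$ on the unit ball, with $\mu$ uniform and $m\ge5$. For normal noise, (A9) below gives $\kappa\sim2\sigma^2m/(m-4)$ as $\sigma\to\infty$.

*Theorem 2:* Fix $q_{\min}$, a family $(A_\delta)$ satisfying (H2) and (H3), and a distribution $F$ on $I$ satisfying (H1) with any exponent $\beta>0$. For every procedure there is a Borel functional $Q$, with this minimum and this $F$, such that

$$\limsup_{n\to\infty}P\{\rho_n>x\}\ge e^{-x/\kappa},\qquad x>0.$$

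The procedure may know $q_{\min}$, $F$, the noise, and $n$. The case $\kappa=\infty$ is included.

*Remark 2.1:* The functional does not depend on $n$. Hence Theorem 2 is the exact converse of Theorem 1.

*Remark 2.2:* For normal noise, $C(\delta)\ge2\sigma^2/\delta^2$ by (A8). Thus $\kappa=\infty$ when $\beta<2$, and no procedure then attains the noise-free rate for all $Q$. The threshold in (H1) cannot be lowered.

*Remark 2.3:* The proof also gives Theorem 2 for the deterministic environment, with $\kappa=1$. In that environment no procedure improves on the limit law of pure random search for all measurable functionals.

## Comparison With Blind Search

*Theorem 3:* Let (H1)–(H3) hold. Every blind procedure, even one that knows $q_{\min}$, $F$, the noise, and $n$, satisfies

$$\liminf_{n\to\infty}P\{\rho_n>x\}\ge e^{-x/\kappa_0},\qquad x>0.$$

When restricted to screens with one cell, the procedure above is blind and satisfies $P\{\rho_n>x\}\to e^{-x/\kappa_0}$.

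*Theorem 4:*

a) Let (H1) hold. Suppose that the noise is additive and normal with positive variance, or that the environment is a P-model with $q_{\min}>0$. Then $\kappa<\kappa_0$.

b) For standard normal noise, there is a sequence of distributions $F$ satisfying (H1) along which $\kappa$ stays bounded and $\kappa_0\to\infty$.

*Remark 4.1:* In the environments of part a), Theorems 1 and 3 show that our procedure is asymptotically faster than every blind procedure on every measurable $Q$ satisfying (H1). In this sense none of these functionals is anomalous.

*Remark 4.2:* Some restriction on the noise is needed. For additive uniform noise of width one, $C(\delta)=\max(1,1/\delta)$. One test attains this value for all $\delta$: drop the point at the first measurement outside the support of $A_0$. Hence $\kappa=\kappa_0$ in that case.

## Conclusion

Under (H1)–(H3), noise slows down the best search over measurable functionals by the factor (1). No prior information about the functional or the noise is needed to attain it. Restricting the search to the $Q$-domain replaces (1) by (2), that is, an integral of minima by the infimum of an integral.

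The following points remain open.

1) The enumeration of screens is a device of proof. A practical procedure would tune its tests with a regression estimate of $Q$, and this has not been analyzed.

2) For $\beta\le2$, the theorems do not decide whether location helps on every measurable functional.

3) Only the basepoint is judged here. The corresponding constant for the accumulated average performance of [1] has not been determined.

## Appendix

Three standard facts are used.

First, the identity of Sparre Andersen [20, Sec. XII.7] states that a random walk $S_k$ satisfies

$$\sum_{k\ge0}t^kP\{S_1>0,\dots,S_k>0\}=\exp\sum_{k\ge1}\frac{t^k}{k}P\{S_k>0\},\qquad 0<t<1.\tag{A1}$$

By taking limits in each coefficient, one may allow steps that are infinite with one fixed sign.

Second, let $D(\delta)$ be the Kullback–Leibler divergence $D(A_\delta\|A_0)$, and let $\mathrm{kl}$ be the divergence between two Bernoulli laws. If $E_\delta\tau<\infty$ and $B\subseteq\{\tau<\infty\}$ is determined at time $\tau$, then Wald's inequality gives

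$$D(\delta)E_\delta\tau\ge \mathrm{kl}(P_\delta(B),P_0(B)).\tag{A2}$$

This follows from [21, Lemma 1], applied to $\tau\wedge k$ with $k\to\infty$.

Third, regular variation with $\beta>0$ gives $F(0)=0$ and $F(\varepsilon)=\varepsilon^{\beta+o(1)}$. For each $x>0$ it gives numbers $\varepsilon_n=n^{-1/\beta+o(1)}$ such that

$$nF(\varepsilon_n)>x,\qquad nF(\varepsilon_n)\to x.\tag{A3}$$

If $\beta>2$, there is also a $\gamma\in(0,1]$ such that

$$F(at_r)=O(2^{-(1+\gamma)r})\quad\text{for each fixed }a>0.\tag{A4}$$

### Proof of Lemma 1

The laws $A_\delta$ and $A_0$ differ, so their Hellinger affinity is less than one. Its $k$th power bounds $o_k(\delta)$. Hence the series in (1) converges. Under (H3) it converges locally uniformly in $\delta>0$, and $C$ is continuous.

Let $Z_k\in[0,\infty]$ be the likelihood ratio of $P_0$ to $P_\delta$ after $k$ measurements, with $Z_0=1$. Let $\nu$ be the first $k\ge1$ with $Z_k\le1$. Apply (A1) to $\log Z_k$ and let $t\uparrow1$, multiplying first by $1-t$ in the case of $P_0$. This gives

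$$E_\delta\nu=\exp\sum_k\frac{P_\delta\{Z_k>1\}}{k},\qquad s(\nu)=\exp\Big(-\sum_k\frac{P_0\{Z_k\le1\}}k\Big).$$

The two numerators add up to $o_k(\delta)$. Thus $E_\delta\nu=Cs(\nu)$, where $C=C(\delta)$.

Every test of finite mean satisfies $s(\tau)\le1-E_\delta Z_\tau$, with equality for $\nu$. It remains to prove

$$C(1-E_\delta Z_\tau)\le E_\delta\tau.\tag{A5}$$

We use an excursion argument of the kind familiar from index policies [22]. An excursion starts at a stopping time and ends when the likelihood ratio of the new measurements is first at most one. If it starts at level $Z=z$, its mean length is $Cs(\nu)$ and the mean decrease of $Z$ is $zs(\nu)$.

Suppose first that $\tau\le\nu$. The stretch from $\tau$ to $\nu$ consists of complete excursions started at levels above one. Hence $CE_\delta(Z_\tau-Z_\nu)\ge E_\delta(\nu-\tau)$. Subtracting this from $C(1-E_\delta Z_\nu)=E_\delta\nu$ gives (A5).

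For general $\tau$, cut $[0,\tau]$ at the ends $\nu_1,\nu_2,\dots$ of the successive excursions from time zero. Each piece is a stopped excursion from a level at most one. By the case just proved, its conditional mean decrease is at most its conditional mean length divided by $C$. Summing gives $C(1-E_\delta Z_{\tau\wedge\nu_J})\le E_\delta\tau$. Since $Z_{\tau\wedge\nu_J}\le Z_\tau+1_{\{\tau>J\}}$, letting $J\to\infty$ proves (A5). ∎

### Properties of the Guard

Suppose that $|q-q_{\min}|\le t_R$. By Chebyshev's inequality, the average in round $r$ is at distance $t_r$ or more from its mean with probability at most $\sigma^2/r^2$. This bounds the probability of dropping a point with law $A_0$ in that round. It also bounds the probability of keeping a point with $\Delta\ge5t_r$.

Under $P_0$, the guard therefore keeps the point with probability at least $1-\sigma^2/(r_0-1)$.

Let $r_0\ge2\sigma$, and let $r(\delta)$ be the least $r\ge r_0$ with $5t_r\le\delta$. From round $r(\delta)$ on, a point with $\Delta=\delta$ survives each round with probability at most $1/4$. The mean number of measurements is thus at most

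$$G(\delta)=3\cdot2^{r(\delta)}.$$

The function $G$ is nonincreasing and does not depend on $R$ or $q$. If $\beta>2$, then $\int G\,dF<\infty$ by (A4).

The same bounds hold for the *endless guard*, which has $R=\infty$ and $q=q_{\min}$. In particular, $\kappa_0<\infty$.

### Existence of a Good Screen

*Lemma 2:* Let (H1)–(H3) hold and let $\eta>0$. There is a screen with $c/y\le\kappa+\eta$, and a screen with one cell and $c/y\le\kappa_0+\eta$. These bounds hold for all $R\ge r_0$ and all $q$ with $|q-q_{\min}|\le t_R$.

*Proof:* We first find a finite Borel partition $(W_j)$ and tests $\tau_j$ for which

$$a=\sum_j\frac1{s(\tau_j)}\int_{W_j}E_{\Delta(w)}\tau_j\,d\mu(w)$$

is arbitrarily close to $\kappa$.

Fix $\eta'>0$ and $\delta>0$. Run the optimal test $\nu$ for $\delta$ up to time $K$, and send its survivors to an endless guard whose survival probability is close to one. At any $\delta'\ge\delta/2$, the mean length of this test is at most

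$$E_{\delta'}(\nu\wedge K)+P_{\delta'}\{\nu>K\}G(\delta/2).$$

This bound is continuous in $\delta'$. At $\delta'=\delta$ it tends to $E_\delta\nu$ as $K\to\infty$. Hence one test satisfies $E_{\delta'}\tau/s(\tau)\le C(\delta')+\eta'$ on a neighborhood of $\delta$.

Finitely many such neighborhoods cover $I\cap[\delta_0,1/\delta_0]$. For the remaining values of $\Delta$, use one fixed endless guard with survival probability at least $1/2$. Their contribution to $a$ tends to zero with $\delta_0$. This gives the partition. For $\kappa_0$, take a single set and a test that nearly attains (2).

We now turn the partition into a screen. Put $\lambda_j=1/s(\tau_j)$, and choose $r_0$ so that the guard has survival probability at least $1-\eta'$. Cut each $\tau_j$ off at a common time $K$ and send its survivors to this guard. Then $c/y$ is at most

$$\frac{\sum_j\lambda_j\int_{W_j}\big[E_{\Delta(w)}(\tau_j\wedge K)+P_{\Delta(w)}\{\tau_j>K\}G(\Delta(w))\big]\,d\mu(w)}{(1-\eta')\min_j\lambda_jP_0\{\tau_j>K\}}.$$

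By dominated convergence, this tends to $a/(1-\eta')$ as $K\to\infty$. Fix a large $K$.

The truncated tests are described by their conditional probabilities $\varphi_{j,i}$ of continuing. The displayed bound changes by arbitrarily little under each of the following replacements.

* The $\lambda_j$ are replaced by nearby rationals.
* The $\varphi_{j,i}$ are replaced by admissible interpolants that are close in $L^1$ of the finite measure $A_0^{\otimes i}+\int(1+G(\delta))A_\delta^{\otimes i}\,dF(\delta)$.
* The $W_j$ are replaced by admissible cells that differ from them on sets of small measure. This is harmless because $K+G(\Delta)$ is integrable.

The result is a screen, and the bound involves neither $R$ nor $q$. ∎

### Proof of Theorem 1

Fix $\eta>0$. We first show that the result $u$ of a cycle with budget $n$ satisfies

$$P\{\Delta(u)>(1+\eta)\varepsilon\}\le\exp\Big(-\frac{nF(\varepsilon)}{\kappa+\eta}\Big)+O(1/R),\tag{A6}$$

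uniformly in $0<\varepsilon\le n^{-1/(2\beta)}$. Constants may depend on $\eta$, $Q$, and the noise. Events of probability $O(1/R)$ are called negligible and are discarded as they arise. Note that $2^R=n^{o(1)}$. We analyze the cycle without its budget limit and check that limit last.

*Step 1.* By Chebyshev's inequality, all averages are within $n^{-1/16}$ of their means, except with probability $O(n^{-1/8})$. Since $F(n^{-1/(8\beta)})=n^{-1/8+o(1)}$, it is negligible that none of the points has $\Delta\le n^{-1/(8\beta)}$. Therefore $\Delta(w^\circ)$ and $|q-q_{\min}|$ are at most $3n^{-1/(8\beta)}$. This is less than $t_R$ for large $n$.

*Step 2.* Each rule under examination uses at most $R+2^{R+1}=n^{o(1)}$ measurements. Given these measurements, its probability of passing is a product of Lipschitz functions with values in $[0,1]$. For the guard, this is ensured by the random thresholds $V_r$. The product has Lipschitz constant $n^{o(1)}$. The coupling in (H3) gives

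$$|P_\delta\{\text{pass}\}-P_0\{\text{pass}\}|\le n^{o(1)}\delta.\tag{A7}$$

Only $O(R^2)$ means are estimated. By Chebyshev's inequality, it is negligible that one of the estimates errs by more than $n^{-1/8}$. Together with (A7) at $w^\circ$, this gives $|\hat c-c|\le n^{-1/8}$ and $\hat y=y+o(1)$, uniformly over the screens examined.

Since $y\le1\le c$, it follows that $\hat y/\hat c=y/c+o(1)$. Every fixed screen is examined once $n$ is large. By Lemma 2, the selected screen has $y/c\ge1/\kappa-o(1)$.

*Step 3.* By (A7), each new point has probability at least $F(\varepsilon)(y-o(1))$ of having $\Delta\le\varepsilon$ and passing. For large $n$, the probability that none of the $N$ points does so is at most the exponential term in (A6).

Next we bound the number of points that pass. Let $r'=\lceil(1-\gamma/4)R\rceil$, so that $r'\ge r_0$. A point with $\Delta\ge5t_{r'}$ passes with probability at most

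$$(\sigma^2/r'^2)^{R-r'+1}=o(4^{-R}).$$

Since $h\le R$, a point has $\Delta<5t_{r'}$ with probability $O(R2^{-(1+\gamma/2)R})$, by (A4). By Markov's inequality, more than $M_R$ points pass with probability $O(R^32^{-\gamma R/2})$, which is negligible. Thus all points that pass enter Step 4.

*Step 4.* Let $b_r$ be the least value of $\Delta$ among the points entering round $r$, and fix a best point, one that attains it. Call an average *wrong* if it is more than $t_r$ from its mean.

The best point has a wrong average with probability at most $\sigma^2/r^2$. Since $M_r\le4M_{r+1}$, the probability of $M_{r+1}/2$ or more wrong averages is at most $8\sigma^2/r^2$. The union of these events over $r\ge R$ is negligible.

If the best point is nevertheless eliminated, then more than $M_{r+1}/2$ retained points have $\Delta\le b_r+2t_r$. In all cases, therefore, $b_{r+1}\le b_r+2t_r$.

Call round $r$ *early* if $10t_r>\eta\varepsilon$. Suppose that $b_r\le\varepsilon$ and that the best point is eliminated in an early round. Then more than $M_{r+1}/2$ of the $N$ original points have $\Delta\le(2+10/\eta)t_r$. By (A4) and Markov's inequality, this event has probability $O(Rr^22^{-\gamma r})$. The union over $r\ge R$ is negligible.

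The later rounds increase $b_r$ by at most $\eta\varepsilon$ in total, because $2\sum_{i\ge r}t_i\le10t_r$ for large $r$. Hence $b_R\le\varepsilon$ implies $\Delta(u)\le(1+\eta)\varepsilon$.

*The budget.* Steps 1 and 2 use $O(n^{3/4})$ measurements. The number used in Step 3 has mean at most $(1-4/R)(1+n^{-1/8})n$ and variance at most $n^{1+o(1)}$. It is thus negligible that these three steps use more than $(1-3/R)n$ measurements. Step 4 uses at most $\sum_{r\ge R}2n/r^2\le3n/R$. This proves (A6).

*The epochs.* Now let $n$ be the total number of measurements, with $n_j\le n<n_{j+1}$. Take $\varepsilon_n$ from (A3). The last $\lceil\log^2j\rceil$ completed cycles are independent. Each has budget $n^{1-o(1)}$, and their budgets add up to $(1-o(1))n$. Their error terms in (A6) add up to $O(\log^2j/\sqrt{\log n})=o(1)$.

Consequently, one of their results has $\Delta\le(1+\eta)\varepsilon_n$, except with probability at most $e^{-x/(\kappa+\eta)}+o(1)$. Each result is measured $n^{1-o(1)}$ times. Since $\beta>2$, all these averages are within $\eta\varepsilon_n$ of their means with probability tending to one. Hence

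$$\limsup_nP\{\Delta(w_n)>(1+3\eta)\varepsilon_n\}\le e^{-x/(\kappa+\eta)}.$$

By (H1), $nF((1+3\eta)\varepsilon_n)\to(1+3\eta)^\beta x$. Since $x$ and $\eta$ are arbitrary, the theorem follows. ∎

### A Lemma for the Lower Bounds

Consider countably many *sites*. Site $i$ is good with probability $p_i\le p\le1/2$, independently of the others, and is bad otherwise. The conditional law of a measurement at a site depends on the states only through the state of that site. Measurements made elsewhere do not depend on the states.

A procedure makes $n$ measurements and then names a point. It *fails* unless that point is in a good site. Fix $K\ge1$, and append $K$ measurements at the named point. Let $T_i$ be the number of measurements at site $i$, truncated at $K$. Let $\mathbf P$ and $\mathbf E$ refer to the case where all sites are bad. Let $\mathbf P_i$ refer to the case where only site $i$ is good.

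*Lemma 3:* There are events $B_i\subseteq\{T_i\ge1\}$ such that $\mathbf P(B_i)\le2\mathbf ET_i/K$ and

$$P\{\text{failure}\}\ge\exp\Big(-\sum_ip_i\mathbf P_i(B_i)-(n+K)p^2K^2\Big).$$

The event $B_i$ depends on the measurements at site $i$ only through the first $T_i$ of them.

*Proof:* Let $Z_i\in[0,\infty]$ be the likelihood ratio, good to bad, of the measurements at site $i$. Put

$$B_i=\{T_i=K\}\cup\{Z_i>K\},\qquad Y_i=Z_i1_{B_i^c}.$$

An unvisited site has $Y_i=1$, and $\mathbf EY_i=1-\mathbf P_i(B_i)$.

The probability of visiting site $i$ is the same under $\mathbf P$ and $\mathbf P_i$, and it is at most $\mathbf ET_i$. Markov's inequality therefore bounds the $\mathbf P$-probability of each part of $B_i$ by $\mathbf ET_i/K$.

The procedure fails if no good site receives $K$ measurements. The likelihood factorizes over the sites, so averaging over their states gives

$$P\{\text{failure}\}\ge\mathbf E\prod_i(1-p_i+p_iY_i).$$

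At most $n+K$ factors differ from one, and $|Y_i-1|\le K$. Now apply Jensen's inequality and the bound $\log(1+v)\ge v-v^2$, valid for $v\ge-1/2$. ∎

### Proof of Theorem 2

Since $\mu$ is nonatomic, there are Borel functions $U_1,U_2,\dots:W\to(0,1)$ that are independent and uniform under $\mu$. We construct $\Delta$ by a sequence of modifications, each of which preserves the law $F$.

*One modification.* Suppose that $\Delta$ is everywhere positive, has law $F$, and depends on finitely many $U_i$. Let $U$ and $V$ be two unused coordinates. Fix $x>0$ and small numbers $\eta,\delta_0>0$.

Choose an endless guard with survival probability at least $1-\eta$, and an integer $K\ge G(\delta_0)/\eta$. Partition $I\cap[\delta_0,1/\delta_0]$ into finitely many intervals $I_j$, $j\ge1$, with representatives $\delta_j$ and $F$-masses $f_j$. Make the partition so fine that the laws $A_\delta$ within each interval are at total variation distance at most $d$, where $d$ is specified below.

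By taking $\delta_0$ small and the partition fine, we can make

$$a=\sum_jf_jC(\delta_j)$$

arbitrarily close to $\kappa$, or arbitrarily large if $\kappa=\infty$. Take $\varepsilon_n$ from (A3). Let $n$ be so large that $\varepsilon_n<\delta_0$ and that $A_\delta$ is within $d$ of $A_0$ for $\delta\le\varepsilon_n$. Put

$$p_j=F(\varepsilon_n)C(\delta_j)/a.$$

Then $p_j=O(1/n)$ and $\sum_jf_jp_j=F(\varepsilon_n)$.

Cut the unit interval into $M$ equal pieces, and let the maps $\pi_j$ permute these pieces independently and uniformly at random. Define

$$H=\bigcup_j\{\Delta\in I_j,\ \pi_j(U)\le p_j\},\qquad H'=\{\Delta\le\varepsilon_n\}.$$

These sets are disjoint, and each has measure $F(\varepsilon_n)$. Change $\Delta$ on them, using quantile functions of $V$.

* On $H$, give it the law $F$ conditioned on $(0,\varepsilon_n]$.
* On $H'$, give it the law $\sum_jp_jF|_{I_j}/F(\varepsilon_n)$.

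For every choice of the permutations, the new function is positive and has law $F$. It is at most $\varepsilon_n$ exactly on $H$. Its values on $H'$ do not depend on the permutations.

*The failure probability.* A site is a set on which the old $\Delta$ lies in one $I_j$ and $U$ lies in one piece. It is good if it lies in $H$. At most one site for each $j$ lies only partly in $H$.

The procedure meets at most $n+1$ sites. As $M\to\infty$ with $n$ fixed, sampling without replacement approaches sampling with replacement. Hence the failure probability, averaged over the permutations, differs by $o(1)$ from its value for independent sites with probabilities $p_j$. We apply Lemma 3 to the latter model.

Let site $i$ belong to $I_j$, and put $\theta_i=\mathbf P\{T_i\ge1\}\le\mathbf ET_i$. Replace its first $K$ measurements by independent draws from $A_{\delta_j}$ in the bad case, and from $A_0$ in the good case. Mark the resulting laws with primes. By coupling, the probabilities of $B_i$ change by at most $Kd\theta_i$, and the mean of $T_i$ changes by at most $K^2d\theta_i$.

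Conditionally on $T_i\ge1$, the procedure now defines a test. Simulate all measurements outside site $i$, with the other sites bad, and supply real measurements whenever site $i$ is requested. After $T_i$ of them, send the point to the endless guard if $B_i$ occurs, and drop it otherwise. Lemma 1 gives

$$(1-\eta)C(\delta_j)\mathbf P_i'(B_i)\le\mathbf E'T_i+G(\delta_0)\mathbf P'(B_i).$$

Also, $G(\delta_0)\mathbf P(B_i)\le2\eta\mathbf ET_i$. Choose $d$ small in terms of $K$, $\eta$, $G(\delta_0)$, and the maximum of $C$ on $I\cap[\delta_0,1/\delta_0]$. Removing the primes then costs at most $\eta\theta_i$, so that

$$(1-\eta)C(\delta_j)\mathbf P_i(B_i)\le(1+3\eta)\mathbf ET_i.$$

Since $\sum_i\mathbf ET_i\le n+K$, Lemma 3 bounds the average failure probability from below by

$$\exp\Big(-\frac{1+3\eta}{1-\eta}\cdot\frac xa\Big)-o(1).$$

Here $M\to\infty$ first, and then $n\to\infty$. This bound can be made arbitrarily close to $e^{-x/\kappa}$. Failure implies $\rho_n>x$, by (A3).

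*Infinitely many modifications.* Let $\Delta_0$ be the quantile function of $F$ applied to $U_1$. Let $(x_k)$ contain each positive rational infinitely often. We choose $\Delta_k$ and increasing times $N_k$ so that the following hold, where $H_k$ is the set modified at stage $k$.

1) $\mu(H_k)\le2^{-k}$.

2) Under $\Delta_k$, $P\{\rho_{N_k}>x_k\}\ge e^{-x_k/\kappa}-2^{1-k}$.

3) For each $1\le l<k$, the run of length $N_l$ under $\Delta_l$ measures or names a point of $H_k$ with probability at most $2^{-k}$.

To do so, modify $\Delta_{k-1}$ as above, with $x=x_k$ and with average failure probability at least $e^{-x_k/\kappa}-2^{-k}$. A failure probability is at most one, so property 2) holds for at least a fraction $2^{-k}$ of the permutations.

As $n\to\infty$, the set $H'$ decreases to the empty set. Each fixed point belongs to $H$ with probability at most $\max_jp_j+1/M$. By Markov's inequality, property 3) fails for a vanishing fraction of the permutations. Property 1) holds for large $n$. Thus all three can be satisfied, with $N_k=n$.

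By property 1), $\Delta_k(w)$ is eventually constant for almost every $w$. Let $\Delta(w)$ be this constant where it exists, and $\Delta_0(w)$ elsewhere. Then $\Delta$ has law $F$, and it equals $\Delta_k$ outside $\bigcup_{l>k}H_l$. By properties 2) and 3), the functional $Q=q_{\min}+\Delta$ satisfies

$$P\{\rho_{N_k}>x_k\}\ge e^{-x_k/\kappa}-3\cdot2^{-k}.$$

This proves the theorem for rational $x$. Monotonicity extends it to all $x$.

For Remark 2.3, take $K=1$, a single interval $I_1$, and $C=1$. The bound $\mathbf P_i(B_i)\le\theta_i=\mathbf ET_i$ is then immediate, and no continuity of $(A_\delta)$ is needed. ∎

### Proof of Theorem 3

Apply Lemma 3 with the drawn points as sites. A site is good if $\Delta\le\varepsilon_n$, so that $p_i=F(\varepsilon_n)$.

As $n\to\infty$, the law of the first $K$ measurements at a good site tends in total variation to $A_0^{\otimes K}$. At a bad site it tends to $\int A_\delta^{\otimes K}\,dF(\delta)$. Mark these limiting laws with primes, and construct a test as in the preceding proof. Definition (2) gives

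$$(1-\eta)\kappa_0\mathbf P'_i(B_i)\le\mathbf E'T_i+\mathbf E'\{G(\Delta)1_{B_i}\}.$$

Here $\Delta$ is the value at site $i$. It has law $F$ and is independent of $\{T_i\ge1\}$. For any $b$, the last term is therefore at most

$$b\,\mathbf P'(B_i)+\theta_i\int_{\{G>b\}}G\,dF.$$

Choose $b$ so that the integral is at most $\eta$, and then take $K\ge b/\eta$. For large $n$ and all $i$, we obtain

$$(1-\eta)\kappa_0\mathbf P_i(B_i)\le(1+4\eta)\mathbf ET_i.$$

The lower bound follows from Lemma 3 and (A3), on letting $\eta\to0$.

For the matching upper bound, repeat the proof of Theorem 1 with the one-cell part of Lemma 2. ∎

### Proof of Theorem 4

a) Taking $B=\{\tau<\infty\}$ in (A2) gives, with $s=s(\tau)>0$,

$$\frac{E_\delta\tau}{s}\ge\frac{-\log(1-s)}{sD(\delta)}\ge\frac{1+s/2}{D(\delta)}.\tag{A8}$$

In the other direction, fix $b>0$ and drop the point when $-\log Z_k$ first exceeds $b$. This test has survival probability at least $1-e^{-b}$.

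Its mean overshoot under $P_\delta$ is $O(\delta)$. In the P-model this holds because the steps are $O(\delta)$, as $0<q_{\min}<1$. A normal step $X$ has decreasing mean residual life, so the mean overshoot is at most $E\{X\mid X>0\}=O(\delta)$.

Wald's identity now gives $D(\delta)E_\delta\tau\le b+O(\delta)$. Let $\delta\to0$ and then $b\to0$. Together with (A8) and Lemma 1, this yields

$$C(\delta)D(\delta)\to1\qquad\text{as }\delta\to0.\tag{A9}$$

Any test whose ratio in (2) is at most $\kappa+1$ has $s\ge s_0=1/(\kappa+1)$. By (A8) and (A9), there is a $\delta_1>0$, independent of the test, such that

$$E_\delta\tau/s\ge(1+s_0/4)C(\delta),\qquad0<\delta\le\delta_1.$$

For all other $\delta$, the ratio is at least $C(\delta)$. Since $C\ge1$, we conclude that

$$\kappa_0\ge\kappa+s_0F(\delta_1)/4>\kappa.$$

b) For $2<\beta<3$, let $F(\delta)=(\beta-2)\delta^\beta$ on $[0,1)$, and put the remaining mass at one. By (A9) and continuity, $\delta^2C(\delta)$ is bounded on $(0,1]$. Since $\int\delta^{-2}\,dF\le\beta+1$, the factor $\kappa$ stays bounded as $\beta\downarrow2$.

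Suppose that for some fixed $M$, and for $\beta$ arbitrarily close to two, there is a test whose ratio in (2) is at most $M$. Let $\xi$ be the probability measure with density $(\beta-2)\delta^{\beta-3}$ on $(0,1)$. Then

$$s(\tau)\ge1/M,\qquad\int\delta^2E_\delta\tau\,d\xi\le M.$$

For $b>1$, put $B_\delta=\{1/b<\delta^2\tau\le b\}$. On the first $\lfloor1/(b\delta^2)\rfloor$ measurements, $P_\delta$ and $P_0$ are at total variation distance at most $b^{-1/2}$. With Markov's inequality, this gives

$$u=\int P_\delta(B_\delta)\,d\xi\ge\frac1M-\frac1{\sqrt b}-\frac Mb\ge\frac1{2M}$$

for a suitable $b$ depending only on $M$.

For each finite value of $\tau$, the event $B_\delta$ confines $\log\delta$ to an interval of length $\log b$. Under $\xi$, the density of $\log\delta$ is at most $\beta-2$. Therefore

$$v=\int P_0(B_\delta)\,d\xi\le(\beta-2)\log b.$$

Finally, $D(\delta)=\delta^2/2$. By (A2) and the convexity of $\mathrm{kl}$,

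$$M/2\ge\mathrm{kl}(u,v)\ge u\log(1/v)-\log2.$$

The right side tends to infinity as $\beta\downarrow2$, a contradiction. Hence $\kappa_0\to\infty$. ∎

## References

[1] L. P. Devroye, "On the convergence of statistical search," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-6, pp. 46–56, 1976.

[2] L. Devroye and A. Krzyżak, "Random search under additive noise," in *Modeling Uncertainty*, M. Dror, P. L'Ecuyer, and F. Szidarovszky, Eds. Kluwer, 2002, pp. 383–417.

[3] C. C. Y. Dorea, "Limiting distribution for random optimization methods," *SIAM J. Control Optim.*, vol. 24, pp. 76–82, 1986.

[4] Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," *ACM Trans. Model. Comput. Simul.*, vol. 23, no. 3, art. 16, 2013.

[5] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: Almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

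[6] A. Carpentier and M. Valko, "Simple regret for infinitely many armed bandits," in *Proc. Int. Conf. Machine Learning*, 2015.

[7] Y. Zhao, C. J. Stephens, C. Szepesvári, and K.-S. Jun, "Revisiting simple regret: Fast rates for returning a good arm," in *Proc. Int. Conf. Machine Learning*, 2023.

[8] X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

[9] D. H. Wolpert and W. G. Macready, "No free lunch theorems for optimization," *IEEE Trans. Evol. Comput.*, vol. 1, pp. 67–82, 1997.

[10] A. Auger and O. Teytaud, "Continuous lunches are free plus the design of optimal optimization algorithms," *Algorithmica*, vol. 57, pp. 121–146, 2010.

[11] A. Alabert, A. Berti, R. Caballero, and M. Ferrante, "No-free-lunch theorems in the continuum," arXiv:1409.2175, 2014.

[12] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, pp. 1–21, 1977.

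[13] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inform. Theory*, vol. 57, pp. 5375–5386, 2011.

[14] H. Robbins and D. Siegmund, "The expected sample size of some tests of power one," *Ann. Statist.*, vol. 2, pp. 415–436, 1974.

[15] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

[16] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. Int. Conf. Machine Learning*, 2013.

[17] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, pp. 36–72, 1964.

[18] L. Chen and J. Li, "Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture," in *Proc. Conf. Learning Theory*, 2016.

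[19] P. M. Aronow, N. Kallus, and P. Lopatto, "A positive resolution of the gap-entropy conjecture," arXiv:2609.10529, 2026.

[20] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[21] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, pp. 1–42, 2016.

[22] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, pp. 148–177, 1979.
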